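# A Short Analysis of Successive Acceptance for PAC Combinatorial Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study CSALE, the algorithm of Ben-David and Sabato (2022) for PAC combinatorial pure exploration. We derive its correctness and its sample complexity from a single lemma, by observing that the accepted arms are exactly those shared by all empirically near-optimal arm sets. The original sample complexity theorem is false as printed, and we give counterexamples with deterministic rewards. We prove a corrected bound, which holds for every decision class and elimination function. It is attained, up to logarithmic factors, on all noiseless top-$d$ instances. We also recover the printed bound under explicit conditions.

## 1 Introduction

In combinatorial pure exploration (CPE), a learner samples individual arms in order to find a feasible set of arms with a large total expected reward. For instance, the arms may be the edges of a graph, and the feasible sets its matchings. The CSALE algorithm of Ben-David and Sabato (2022) solves the PAC version of this problem with $O(d\log d)$ calls to an optimization oracle, where $d$ is the largest size of a feasible set. Their analysis uses four lemmas to obtain a correctness theorem and a sample complexity theorem (Theorems 5.1 and 5.2 in the arXiv version).

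In this work, we give a shorter analysis, based on two observations.

- The acceptance test asks whether an arm lies in every empirically near-optimal set. These sets include all the optimal ones, and are all truly near-optimal. These two inclusions give both the safety of acceptance and its progress.
- There are only logarithmically many rounds, so it suffices to bound the cost of one round. There is no need to determine when each arm is accepted, or how many arms leave in each round.

We do not prove the printed sample complexity bound in its stated generality, because it fails by polynomial factors (Examples 3 and 4). Theorem 2 replaces it, with no added assumptions on the instance. Corollary 5 restates our bound in the original parameters, and gives conditions under which the printed formula holds. The pseudocode also needs two small repairs, described in Section 4. The counterexamples apply with or without them. The only external result we use is Hoeffding's inequality.

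## 2 Related Work

The CPE model is due to Chen et al. (2014). The algorithm, the elimination measure and the comparison inequality (1) below are from Ben-David and Sabato (2022). The conclusions of our Lemma 6 also correspond to lemmas in that work. We know of no other analysis of CSALE.

Reasoning about the hypotheses that remain plausible is standard in disagreement-based active learning (Cohn, Atlas, and Ladner 1994). Cao and Krishnamurthy (2019) use such a version space for CPE, and Ben-David and Sabato (2021) use one in an acceptance rule for Bayesian networks. We borrow this device, and observe that CSALE maintains one implicitly. Measuring complexity by a maximum over sorted gaps follows Audibert, Bubeck, and Munos (2010).

## 3 Setting and Notation

There are $n$ arms, indexed by $[n]=\{1,\dots,n\}$. Arm $a$ has independent, identically distributed rewards in $[0,1]$ with mean $\mu_a$, and $\mu(M):=\sum_{a\in M}\mu_a$. The decision class is $\mathcal M\subseteq 2^{[n]}$, and $d:=\max_{M\in\mathcal M}|M|\ge1$. Let $\mu^*$ be the largest reward of a member of $\mathcal M$, and let $\mathcal M^*$ be the family of members that attain it. Put $A^*:=\bigcap\mathcal M^*$. The gap of $a\in A^*$ is
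$$\Delta(a):=\mu^*-\max\{\mu(M): M\in\mathcal M,\ a\notin M\},$$
where $\max\emptyset=-\infty$. We write $A^*_{\ge\beta}$ and $A^*_{>\beta}$ for the arms of $A^*$ whose gap is at least $\beta$ and larger than $\beta$, respectively.

An *elimination function* assigns to each $A\subseteq[n]$ a set $\mathrm{elim}(A)$ that is disjoint from every $M\in\mathcal M$ containing $A$. It is *maximal* if it always returns the largest such set. The algorithm never evaluates $\mathrm{elim}(\emptyset)$, and we take this set to be empty. For $0\le k\le d$, define
$$Q(k):=k+\min_{|A|=k}|\mathrm{elim}(A)|,\qquad U(k):=n-\max_{0\le i\le k}Q(i).$$
The first quantity is the *elimination measure*, denoted $Q(n,k)$ in the original paper. Choosing $A$ inside a member of $\mathcal M$ shows that $Q(k)\le n$.

Fix $\epsilon>0$ and $\delta\in(0,1)$. Set $T:=\lceil\log_2d\rceil+1$ and $\epsilon_t:=2\epsilon/2^t$. Note that $T\le d$. The notation $\widetilde O$ hides factors polylogarithmic in $n/\delta$.

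## 4 The CSALE Algorithm

The algorithm keeps a set $\mathrm{Acc}$ of accepted arms, initially empty, and a set $\mathcal A$ of active arms, initially $[n]$. Throughout, $r$ denotes the *current* value of
$$r:=\max\{|M\setminus \mathrm{Acc}|:\ \mathrm{Acc}\subseteq M\in\mathcal M\}.$$
We treat the final sampling batch as one of the rounds. Round $t=1,2,\dots$ is as follows.

1. Set $e_t:=\max\{\epsilon_t,\epsilon/r\}$. For each $a\in\mathcal A$, let $\hat\mu_a$ be the average of $N_t:=\lceil 2\log(2T|\mathcal A|/\delta)/e_t^2\rceil$ pulls.
2. Let $\mathcal C:=\{M\in\mathcal M:\mathrm{Acc}\subseteq M\}$, and let $\hat M$ maximize $\hat\mu$ over $\mathcal C$. If $\epsilon_t\le\epsilon/r$, return $\hat M$.
3. For each $a\in\hat M\cap\mathcal A$, set $\hat\Delta(a):=\hat\mu(\hat M)-\max\{\hat\mu(M):M\in\mathcal C,\ a\notin M\}$.
4. While some $a\in\hat M\cap\mathcal A$ has $\hat\Delta(a)>re_t$, move $a$ from $\mathcal A$ to $\mathrm{Acc}$, delete $\mathrm{elim}(\mathrm{Acc})$ from $\mathcal A$, and update $r$.
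5. If $r=0$, return $\hat M$, which then equals $\mathrm{Acc}$.

Since $\epsilon_T\le\epsilon/d$, there are at most $T$ rounds. This description departs from the original in two respects.

**The exit test.** The original Step 5 returns $\mathrm{Acc}$ as soon as $\mathrm{Acc}\in\mathcal M$. This is equivalent to our test if no member of $\mathcal M$ contains another. Otherwise it can be incorrect. With three arms of constant reward $1$, and all sets of size at most two feasible, it returns the empty set. The original test can only shorten a run, so our upper bounds on the number of pulls cover it as well.

**The samples.** We take fresh samples in each round. The original listing reuses earlier samples, but its analysis applies Hoeffding's inequality conditionally on the earlier rounds, which calls for fresh ones. Appendix B shows that samples can be reused after a change inside the logarithm in $N_t$. This choice affects only the probability of the event $\eta$ below.

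## 5 Analysis

Let $\eta$ be the event that in every round $t$, every arm sampled in that round satisfies $|\hat\mu_a-\mu_a|\le e_t/2$. By Hoeffding (1963), an average of $N$ independent $[0,1]$-valued variables differs from its mean by more than $x$ with probability at most $2\exp(-2Nx^2)$. Thus, given the past, each estimate fails with probability at most $\delta/(T|\mathcal A|)$. A union bound gives $\Pr[\eta]\ge1-\delta$.

**Theorem 1.** *On $\eta$, and hence with probability at least $1-\delta$, the output of CSALE has reward at least $\mu^*-\epsilon$.*

To state the sample complexity, sort the gaps of $A^*$ as $\Delta_{(1)}\ge\dots\ge\Delta_{(d)}$, padding with zeros. Let $g_i$ be $\Delta_{(i)}$ clipped to the interval $[\epsilon,4d\epsilon]$, that is, $g_i:=\min\{4d\epsilon,\max\{\epsilon,\Delta_{(i)}\}\}$.

**Theorem 2.** *On $\eta$, CSALE makes at most $T\big(n+32H\log(2nd/\delta)\big)$ pulls, where*
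$$H:=\max_{0\le k<d}\frac{(d-k)^2\,U(k)}{g_{k+1}^2}.$$

The term $k=0$ gives $H\ge n/(16\epsilon^2)$, so the bound is $\widetilde O(H)$ for $\epsilon\le2$. Appendix A gives a matching lower bound.

We compare this with the printed theorem before giving the proofs. Let $\bar k_0:=0$. For $t\in[T-1]$, let $\bar k_t:=|A^*_{\ge2d\epsilon_t}|$ and $k_t:=\bar k_t-\bar k_{t-1}$. Put $K:=\bar k_{T-1}$. Let $\Delta_t$ be the largest gap in $A^*$ below $2(d-\bar k_{t-1})\epsilon_{t-1}$, or zero if there is none; for $t=1$ it is simply the largest gap. For sequences $W_t$ and $D_t$, write
$$B(W_t,D_t):=\sum_{t\in[T-1]:\,k_t>0}\frac{(d-\bar k_{t-1})^2\,W_t}{D_t^2}+\frac{(d-K)^2(n-Q(K))}{\epsilon^2}.$$
The printed bound is $\widetilde O\big(B(Q(k_t),\Delta_t)\big)$. It fails for two separate reasons. In both examples the rewards are deterministic, so $\eta$ always holds. We use the fact that $N_t\ge1/e_t^2$.

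**Example 3.** Let $d\ge4$ be a power of two, let $n=d^3$, and let $\epsilon\le1/4$. Let $\mathcal M$ consist of all sets of size $d$ (the top-$d$ problem). Then $Q(k)=k$ for $k<d$, whatever the elimination function. Give $d-1$ arms reward $4\epsilon$, one arm reward $\epsilon$, and the others reward zero. We have $K=k_{T-1}=d-1$ and $\Delta_{T-1}=4\epsilon$, so
$$B(Q(k_t),\Delta_t)=\frac{d^2(d-1)}{16\epsilon^2}+\frac{n-d+1}{\epsilon^2}<\frac{2n}{\epsilon^2}.$$
However, nothing is accepted while $d\epsilon_t\ge4\epsilon$. All $n$ arms therefore reach round $T-1$, where $e_t=2\epsilon/d$. This requires at least $nd^2/(4\epsilon^2)=n^{5/3}/(4\epsilon^2)$ pulls. The original proof charges a surviving arm only the sample size of the final batch, although an earlier round can require more. ∎

**Example 4.** Take $d\ge2$ disjoint pairs of arms, with rewards $1$ and $0$ in each pair. A feasible set has one arm from each pair, and maximal elimination gives $Q(k)=2k$. For $\epsilon\le1/(2d)$, we have $k_1=d$ and $\Delta_1=1$. Thus $B(Q(k_t),\Delta_t)=2d^3$, independently of $\epsilon$. Yet the first round alone takes at least $2d/\epsilon^2$ pulls. ∎

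The two additional claims of the printed theorem also need small corrections (Appendix C). The following is a valid version of the whole statement.

**Corollary 5.** *Let $d\ge2$ and $\epsilon\le2$. For each $t$ with $k_t>0$, set $D_t:=g_{\bar k_{t-1}+1}$. On $\eta$, the number of pulls is*
$$\widetilde O\big(B(n-Q(\bar k_{t-1}),\,D_t)\big).$$
*If $Q$ is concave on $\{0,\dots,d\}$ and $Q(d)=n$, it is also $\widetilde O\big(B(Q(k_t),D_t)\big)$. For every instance, the following hold.*

1. *If $k_t>0$, then $D_t>2\epsilon$ and $D_t\ge\min\{\Delta_t,4d\epsilon\}$.*
2. *$|A^*_{\ge4\epsilon}|\le K\le|A^*_{>2\epsilon}|$, with equality on the left if $d$ is a power of two.*

Since $\Delta_t<4d\epsilon$ for $t\ge2$, the conditions on $Q$ give the printed bound with just one change: $\Delta_1$ is capped at $4d\epsilon$. If no gap exceeds this cap, they give the printed bound verbatim. They hold, for instance, for matchings in the complete graph on $2d$ vertices with maximal elimination, where $Q(k)=\binom{2d}2-\binom{2d-2k}2$. Example 3 shows that some condition on $Q$ is needed, and Example 4 shows that a cap is needed.

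We now give the proofs. Assume $\eta$, and consider any moment of round $t$ after sampling. If $M\in\mathcal M$ contains $\mathrm{Acc}$, then none of its arms has been eliminated, so $M\setminus\mathrm{Acc}$ consists of at most $r$ active arms. When two such sets $M,M'$ are compared, the accepted arms cancel. Hence
$$\big|\,(\hat\mu(M)-\hat\mu(M'))-(\mu(M)-\mu(M'))\,\big|\le re_t.\tag{1}$$

**Lemma 6.** *On $\eta$, we always have $\mathrm{Acc}\subseteq A^*$. When Step 4 of round $t$ ends, every $a\in A^*\setminus\mathrm{Acc}$ has $\Delta(a)\le2re_t$.*

*Proof.* During Step 4, consider the family
$$L:=\{M\in\mathcal C:\ \hat\mu(M)\ge\hat\mu(\hat M)-re_t\},$$
which contains $\hat M$. An unaccepted arm passes the test in Step 4 exactly when it belongs to $\bigcap L$. The family $\mathcal C$ is fixed during the round and $r$ never increases, so $L$ can only shrink. Therefore $\mathrm{Acc}\subseteq\bigcap L$ throughout the step, with equality at its end.

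Suppose that $\mathrm{Acc}\subseteq A^*$, as holds at the start of the run. Then (1) applies to all members of $\mathcal M^*\cup L$, and gives
$$\mathcal M^*\ \subseteq\ L\ \subseteq\ \{M\in\mathcal M:\mu(M)\ge\mu^*-2re_t\}.$$
Indeed, for $M^*\in\mathcal M^*$ and $M\in L$,
$$\hat\mu(\hat M)-\hat\mu(M^*)\le\mu(\hat M)-\mu^*+re_t\le re_t,$$
$$\mu^*-\mu(M)\le\hat\mu(M^*)-\hat\mu(M)+re_t\le2re_t.$$
The first inclusion gives $\bigcap L\subseteq A^*$, so the next acceptance preserves $\mathrm{Acc}\subseteq A^*$. At the end of the step, each unaccepted arm is missing from some member of $L$, so the second inclusion bounds its gap. ∎

*Proof of Theorem 1.* By Lemma 6, an optimal set $M^*$ contains $\mathrm{Acc}$. Thus $\hat\mu(\hat M)\ge\hat\mu(M^*)$, and (1) gives $\mu^*-\mu(\hat M)\le re_t$. When the algorithm returns, $re_t$ is either $\epsilon$ or $0$. ∎

*Proof of Theorem 2.* Suppose that round $t$ starts with $k$ accepted arms, so that $1\le r\le d-k$. After the $i$-th acceptance, the disjoint sets $\mathrm{Acc}$ and $\mathrm{elim}(\mathrm{Acc})$ together held at least $Q(i)$ arms, and these arms stay inactive. Hence $|\mathcal A|\le U(k)$.

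We claim that $g_{k+1}\le4re_t$. For $t=1$, the right-hand side is $4d\epsilon$. For $t\ge2$, only $k$ arms have been accepted, so Lemma 6 gives $\Delta_{(k+1)}\le2re_{t-1}\le4re_t$. Also $\epsilon\le re_t$ by the definition of $e_t$, and the claim follows. Therefore
$$\frac{|\mathcal A|}{e_t^2}\le\frac{16(d-k)^2U(k)}{g_{k+1}^2}\le16H.$$
Each of the at most $T$ rounds thus costs $|\mathcal A|N_t\le n+32H\log(2nd/\delta)$ pulls. ∎

This completes the analysis of the algorithm. It remains to express $H$ in the original parameters.

*Proof of Corollary 5.* The thresholds $2d\epsilon_t$, for $t\in[T-1]$, lie in $(2\epsilon,2d\epsilon]$. The last is at most $4\epsilon$, with equality when $d$ is a power of two. This gives claim 2.

Let $I_t:=\{k:\bar k_{t-1}\le k<\bar k_t\}$. For $k\in I_t$ we have
$$2d\epsilon_t\le g_{k+1}\le D_t\le4d\epsilon_t.$$
If $k_1>0$, then $D_1=\min\{\Delta_1,4d\epsilon\}$. If $t\ge2$ and $k_t>0$, then $D_t$ is the largest gap below $2d\epsilon_{t-1}$, so $D_t\ge\Delta_t$. This gives claim 1.

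Put $w_k:=(d-k)^2/g_{k+1}^2$, so that $H=\max_kU(k)w_k$. Then
$$w_k\le\frac{4(d-\bar k_{t-1})^2}{D_t^2}\quad(k\in I_t),\qquad w_k\le\frac{(d-K)^2}{\epsilon^2}\quad(K\le k<d).\tag{2}$$
The first bound follows from Theorem 2, because $U(k)\le n-Q(i)$ for all $i\le k$.

Under the conditions on $Q$, the increments $q_i:=Q(i+1)-Q(i)$ are nonincreasing and nonnegative, and $U(k)=q_k+\dots+q_{d-1}$. The indices $k\le i<(k+d)/2$ carry at least half of this sum, and each of them has $w_i\ge w_k/4$. Hence $H\le8\sum_{i<d}q_iw_i$. The $q_i$ sum to at most $q_0+\dots+q_{k_t-1}=Q(k_t)$ over $I_t$, and to $n-Q(K)$ over $i\ge K$. Together with (2), this gives the second bound. ∎

## 6 Discussion

Both guarantees of CSALE follow from two inclusions for the family of empirically near-optimal sets. The corrected bound preserves the qualitative conclusion of Ben-David and Sabato that early acceptance can save many samples. In their Example 5.3, it gives $\widetilde O(n/\epsilon^2)$ pulls, which matches the cost of the first round. This exceeds the $\widetilde O(1/\epsilon^2)$ stated there, but still improves by a factor of $n$ on the guarantee they compute for CLUCB-PAC.

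## References

Audibert, J.-Y.; Bubeck, S.; and Munos, R. 2010. Best arm identification in multi-armed bandits. In *COLT*.

Ben-David, N.; and Sabato, S. 2021. Active structure learning of Bayesian networks in an observational setting. arXiv:2103.13796.

Ben-David, N.; and Sabato, S. 2022. A fast algorithm for PAC combinatorial pure exploration. In *AAAI*. arXiv:2112.04197.

Cao, T.; and Krishnamurthy, A. 2019. Disagreement-based combinatorial pure exploration: Sample complexity bounds and an efficient algorithm. In *COLT*. arXiv:1711.08018.

Chen, S.; Lin, T.; King, I.; Lyu, M. R.; and Chen, W. 2014. Combinatorial pure exploration of multi-armed bandits. In *NIPS*.

Cohn, D.; Atlas, L.; and Ladner, R. 1994. Improving generalization with active learning. *Machine Learning* 15: 201–221.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58: 13–30.

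## A Tightness of Theorem 2

**Theorem 7.** *Suppose that the rewards are deterministic, that all members of $\mathcal M$ have size $d$, and that exactly $U(k)$ arms are active whenever $k$ arms have been accepted. Then CSALE makes at least $H$ pulls.*

The last two assumptions hold for top-$d$ selection, and for perfect matchings in a complete graph with maximal elimination.

*Proof.* Fix $k<d$, and let $t$ be the last round that starts with at most $k$ accepted arms. It costs at least $U(k)/e_t^2$ pulls, so it suffices to show that $(d-k)e_t\le g_{k+1}$.

If the round returns in Step 2, then $(d-k)e_t\le re_t=\epsilon\le g_{k+1}$.

Otherwise, the $(k+1)$-th acceptance occurs in this round. Each of the first $k+1$ accepted arms passed a threshold of at least $(d-k)e_t$. Suppose that $M\in\mathcal M$ omits one of them, and let $a$ be the earliest one it omits. Then $M\in\mathcal C$ in the round in which $a$ was accepted. The estimates are exact, so
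$$\mu^*-\mu(M)\ge\hat\Delta(a)>(d-k)e_t.$$
All $k+1$ arms therefore belong to $A^*$ and have gaps above $(d-k)e_t$. Since also $(d-k)e_t\le d\epsilon$, we get $(d-k)e_t\le g_{k+1}$. ∎

## B Reusing Samples

Replace $T|\mathcal A|$ by $nd$ in $N_t$. Let $\hat\mu_a$ be the average of the first $N_t$ rewards of arm $a$, pulling it only as needed. Every $e_t$ equals $\epsilon/m$ for the integer $m=\min\{2^{t-1},r\}\in[d]$, and $N_t$ now depends only on $m$. Hoeffding's inequality and a union bound over the $nd$ pairs $(a,m)$ give $\Pr[\eta]\ge1-\delta$. The rest of Section 5 is unchanged.

If samples are reused with the original, data-dependent $N_t$, our conclusions still hold on $\eta$. We do not claim the bound on $\Pr[\eta]$ for that combination.

## C The Additional Claims of the Printed Theorem

The first printed claim is that $Q(k_t)>0$ implies $\Delta_t>2\epsilon$. Take $\epsilon\le1/8$, and consider top-$4$ selection with rewards $(8\epsilon,8\epsilon,4\epsilon,\epsilon,0)$. Then $k_1=2$ and $k_2=1$. However, $\Delta_2$ is the largest gap below $4\epsilon$, which is $\epsilon$.

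The second printed claim is that $K=|A^*_{\ge4\epsilon}|$ for all $d$. In top-$3$ selection with rewards $(3\epsilon,3\epsilon,3\epsilon,0)$, the last threshold is $2d\epsilon_{T-1}=3\epsilon$. Thus $K=3$, while $A^*_{\ge4\epsilon}$ is empty.
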